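# Free Material Design in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free material optimization (FMO) seeks the cheapest field of elasticity tensors that keeps the compliance of every given load below a threshold. We prove that the minimum-cost model, with its trace bounds and its eigenvalue bound, can be solved to relative accuracy $\epsilon$ in $O(n^{1+\delta}\epsilon^{-C})$ arithmetic operations. Here $n$ is the number of elements plus the number of nonzero entries of the loads, $\delta>0$ is arbitrary, and $C$ is an absolute constant. Thus the mesh size and the size of the load data add instead of multiplying. The bound holds on quasi-uniform meshes without hinges, uniformly in the shape and topology of the body, and for any polynomial material contrast. It remains valid when the design must also carry a whole ellipsoid of loads, or meet a bound on the fundamental frequency for a prescribed mass. The algorithm is randomized.

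**Keywords:** free material optimization, multiple loads, robust design, first-order method, saddle-point, multilevel method, complexity.

**AMS:** 90C90, 90C06, 90C22, 90C25, 74P05, 68Q25

## 1 Introduction

In *free material optimization* the elasticity tensor at each point of a body is a design variable [5]. We study the minimum-cost multiple-load model in the form used by Kočvara, Nesterov and Xia [15].

Let a body in $\mathbb R^d$, $d=2$ or $3$, be divided into $m$ finite elements, and put $k=d(d+1)/2$. A *displacement* $u\in\mathbb R^N$ assigns a vector to each node and vanishes at the fixed nodes. Let $B_iu$ be the matrix with $k$ rows whose columns are the strains at the Gauss points of element $i$. For a matrix $U$ of displacements, $B_iU$ lists the strains of all its columns side by side. Inner products and the norm $|\cdot|$ are Euclidean or Frobenius.

A *design* is a list $E=(E_1,\dots,E_m)$ of symmetric $k\times k$ matrices. Its stiffness matrix and cost are given by
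$$
\langle A(E)u,u\rangle=\sum_i\langle E_iB_iu,B_iu\rangle,\qquad \operatorname{tr}E=\sum_i\operatorname{tr}E_i .
$$
For trace bounds $\rho_i\le c_i$ and an eigenvalue bound $r>0$, denote
$$
Q^\theta=\{E:\ E_i\succeq rI,\ \ \rho_i\le\operatorname{tr}E_i\le\theta c_i\ \text{ for all } i\},\qquad Q=Q^1 .
$$
The problem is
$$
\begin{array}{rl}
\mathrm{OPT}=\min\limits_{E\in Q}&\operatorname{tr}E\\
\text{s.t.}&\langle A(E)^{-1}f_j,f_j\rangle\le\gamma,\quad j=1,\dots,L,\\
&A(E)\succeq HH^\top .
\end{array}\tag{1}
$$
For $H=0$ this is the model of [15]. The last constraint says that every load $Hy$ with $|y|\le1$ has compliance at most one, as in robust design [4]. If $HH^\top=\lambda M_0$ for a prescribed mass matrix $M_0$, it says that the fundamental frequency is at least $\sqrt\lambda$. In that case $H$ can be assembled with $O(m)$ nonzeros.

FMO has mostly been solved by second-order methods; see Ben-Tal et al. [3], Stingl et al. [25], and Weldeyesus and Stolpe [26]. The subgradient method of [15] avoids their factorizations. With sparse strain matrices, one of its iterations takes of order $mL$ operations. Its iteration bound, however, grows polynomially with $m$, $L$, the contrast $\max_i c_i/r$, and a radius imposed on the multipliers. Kočvara and Mohammed [14] report good scaling of a multigrid interior-point method for a related scalar model. Zhang et al. [27] reduce the work for a weighted sum of many loads by random sampling, and support this by experiments. Kočvara [13] describes the robust semidefinite programs as too large for practical computation.

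Even for one linear system on the meshes considered here, the published bounds known to us are superlinear. Without fast matrix multiplication they are about $N^{5/4}$ in the plane [9]. In space they are $N^2$, or $N^{5/3}$ for a union of a few well-shaped convex pieces [17].

In this paper we show that, for fixed accuracy, solving (1) takes little more time than reading it. Let $n$ be $m$ plus the number of nonzeros in $f_1,\dots,f_L$ and $H$. In $O(n^{1+\delta}\epsilon^{-C})$ operations we either detect infeasibility or find $E\in Q$ with
$$
\operatorname{tr}E\le(1+\epsilon)\mathrm{OPT},\qquad
\langle A(E)^{-1}f_j,f_j\rangle\le(1+\epsilon)\gamma,\qquad
(1+\epsilon)A(E)\succeq HH^\top .\tag{2}
$$
This is Theorem 4. For example, if a point load may act at any node, then $n=O(m)$, although the displacements for all load cases have of order $m^2$ entries.

There are two main difficulties.

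The first comes from the upper bounds $c_i$. The cost of carrying a stress is linear until the element saturates and quadratic afterwards, so the best load path depends on the size of the load. We therefore use nonlinear coarse problems. Stiffening the rotations by a factor $R$ makes it possible to shrink the problem by almost $R$, and an accelerated method undoes the stiffening in little more than $R$ steps. These factors cancel on every level.

The second is that a design optimized for a few random combinations of the loads may be poor for the loads themselves. We show that, after a suitable penalty is added, it is close to a good design. Repeating with fresh combinations then converges geometrically.

The result is a complexity bound. Its constants are large, and we report no computations. Graded meshes and design-dependent mass, as in [25], are not covered.

The remainder of the paper is organized as follows. Section 2 states the assumptions and a saddle-point problem. Section 3 solves that problem using a rough oracle, and Section 4 constructs the oracle. Section 5 treats weighted sums of many loads. Section 6 gives the algorithm for (1) and its complexity. The appendices contain the proofs concerning the prox-function and scalar networks.

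## 2 Saddle-Point Formulation

A *rigid motion* is a map $v(x)=t+\Omega x$ with $\Omega$ skew-symmetric. Elements are *neighbours* if they share a node. A set of nodes is *firm* if it contains the vertices of a $(d-1)$-simplex whose volume is at least a fixed positive constant. Two elements are *bonded* if their common nodes are firm. An element is *clamped* if its fixed nodes are firm.

We write $\lesssim$ and $\asymp$ for inequality and equality up to constants. After scaling the mesh size to one, we assume the following.

- **(A1)** Elements have diameter at most one and boundedly many nodes, Gauss points and neighbours. Moreover $|B_iu|^2\asymp\min_v\sum_x|u(x)-v(x)|^2$, where $x$ runs over the nodes of element $i$ and $v$ over rigid motions.
- **(A2)** The mesh is connected and has a fixed node. The elements containing any given node are connected by bonds among themselves. Every fixed node lies in a clamped element.
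- **(A3)** The set $Q$ is nonempty, and $c_i\asymp c_j$ for neighbours. The data $r,\gamma,c_i,f_j,H$ are polynomially bounded.

Here a positive number is *polynomially bounded* if it lies between $n^{-O(1)}$ and $n^{O(1)}$. A vector or matrix is polynomially bounded if its norm is at most $n^{O(1)}$.

Assumption (A1) holds for linear elements on shape-regular quasi-uniform meshes, and for fully integrated square or cubic elements. Assumption (A2) excludes hinges and corresponds to stiff connectivity in [9, 17]. Holes and slender parts are unrestricted.

Real arithmetic, elementary functions and Gaussian samples have unit cost. We enlarge $n$ if necessary so that $n\ge\max\{3,1/\epsilon\}$. Constant factors may depend on $\delta$, on the integer $p$ below, and on the constants in (A1)–(A3). The exponent $C$ in operation counts is absolute.

An error is *negligible* if it can be made smaller than any prescribed inverse power of $n$ within the stated operation count. Every randomized step uses fresh randomness and has negligible failure probability. We argue on the event that none fails.

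Fix an integer $p\ge2$ and put $\vartheta=p/(p+1)$. A *law* is a triple $(w,c,\ell)$ of polynomially bounded positive numbers. It defines
$$
a(t)=w+\frac{c\,t^p}{t^p+\ell^p},\qquad \psi(t)=\int_0^t s\,a(s)\,ds .
$$
Let $\varphi$ be the convex conjugate of $\psi$, and define $b$ by $b(ta(t))=a(t)$. Since $0\le ta'\le pa$, we have $0\le sb'\le\vartheta b$. It follows that
$$
\begin{gathered}
\psi\asymp t^2a,\quad \psi''\asymp a,\quad \varphi'=s/b,\quad \varphi\asymp s^2/b,\quad \varphi''\asymp1/b,\\
\psi(\lambda t)\le\lambda^2\psi(t)\ \ (\lambda\le1),\qquad
\varphi(\lambda s)\le\omega(\lambda)\varphi(s)\ \ (\lambda\ge0),
\end{gathered}\tag{3}
$$
where $\omega(\lambda)=\max\{\lambda^{2-\vartheta},\lambda^2\}$. Inverting $s=ta(t)$ gives
$$
b(s)\asymp w+c\min\{1,(s/(c\ell))^\vartheta\}.\tag{4}
$$
Rescaling the argument or the value of $\psi$ gives another law. We write $\psi^{[u]}$ and $\varphi^{[u]}$ for the functions of the law $(w+u,c,\ell)$.

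Let $G=(G_e)$ be a finite family of linear maps on a Euclidean space, jointly injective and with polynomially bounded singular values. Given a law for each index $e$, denote
$$
\Psi(z)=\sum_e\psi_e(|z_e|),\qquad \Phi(\sigma)=\sum_e\varphi_e(|\sigma_e|),\qquad
\|v\|=\inf\{\lambda>0:\Psi(Gv/\lambda)\le1\}.
$$
A *$\beta$-oracle for $G$* takes arbitrary laws and a vector $f$. It returns $v$ with $\|v\|\le1$ and $\langle f,v\rangle\ge\|f\|_*/\beta$, where $\|\cdot\|_*$ is the dual norm.

Let $B=(B_e)$ be a second family with $|B_ev|\le R|G_ev|$. Let $J(\sigma)=\sum_eJ_e(\sigma_e)$, where each $J_e$ is convex and
$$
\varphi_e(|\sigma_e|)/K\le J_e(\sigma_e)\le K\varphi_e(|\sigma_e|).\tag{5}
$$
Our saddle-point problem minimizes $J$ over the stresses in equilibrium with $f$:
$$
\min_\sigma\max_v\ \mathcal L(\sigma,v),\qquad \mathcal L(\sigma,v)=J(\sigma)+\langle f-B^\top\sigma,v\rangle .
$$
We assume that $R,K\ge1$ are polynomially bounded, and that $f=B^\top\sigma^f$ for some polynomially bounded $\sigma^f$.

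## 3 The Primal-Dual Method

In this part we solve the saddle-point problem with a number of oracle calls that is linear in $R$. We use Nemirovski's prox-method [20] with a prox-function that couples the two variables. This idea is Sherman's area convexity [22]; see also [8]. Our function is a variant of the Bellman function of Nazarov and Treil [19], which Kovač and Škreb [16] extended to Orlicz spaces. The shifted laws resemble those of [10].

**Lemma 1.** *For each law there is an explicit convex $C^1$ function $P(z,\sigma)$ with $0\le P\lesssim\psi(|z|)+\varphi(|\sigma|)$ and the following property. Its Bregman distance between $(z,\sigma)$ and $(z+\Delta z,\sigma+\Delta\sigma)$, in either order, is*
$$
\asymp\ \psi^{[a(|z|)+b(|\sigma|)]}(|\Delta z|)+\varphi^{[b(|\sigma|)]}(|\Delta\sigma|).\tag{6}
$$
*The constants depend only on $p$.*

The proof is in *Appendix: The Prox-Function*. For $x=(v,\sigma)$, denote
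$$
\mathcal P(x)=\sum_eP_e(G_ev,\sigma_e),\qquad \mathcal G(x)=\big(B^\top\sigma-f,\ J'(\sigma)-Bv\big),
$$
where $J'$ is a subgradient. Let $D(x',x)=\mathcal P(x')-\mathcal P(x)-\langle\nabla\mathcal P(x),x'-x\rangle$. By (6), the smoothness and strong convexity constants of $\mathcal P$ are polynomially bounded. Fix a polynomially bounded tolerance $\zeta\le1/4$.

> **Initialization:** Set $x_0=0$, $\lambda=C_0(R+K^3/\zeta)$ and $T=\lceil C_0\lambda/\zeta\rceil$, with $C_0$ a large constant.
>
> **Iteration** $t=0,\dots,T-1$:
> 1. Solve $\nabla\mathcal P(y_t)=\nabla\mathcal P(x_t)-\mathcal G(x_t)/\lambda$.
> 2. Solve $\nabla\mathcal P(x_{t+1})=\nabla\mathcal P(x_t)-\mathcal G(y_t)/\lambda$.
>
> **Output:** the average $(\bar v,\bar\sigma)$ of the points $y_t=(v_t,\sigma_t)$.

The equations are solved by iterative refinement, as in [1].

**Lemma 2.** *For polynomially bounded $y$, the equation $\nabla\mathcal P(x)=y$ can be solved with negligible residual by $O(\beta^2\log^2n)$ calls to a $\beta$-oracle for $G$.*

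**Proof.** We minimize $\mathcal P(x)-\langle y,x\rangle$, starting at zero. At the current point put $g=y-\nabla\mathcal P(x)$, and let $\mathcal N(\Delta)$ be the sum over $e$ of the expressions (6). Then $\mathcal N/C'\le D(x+\Delta,x)\le C'\mathcal N$ for a constant $C'$. Also $\mathcal N(\alpha\Delta)\le\alpha^{2-\vartheta}\mathcal N(\Delta)$ for $\alpha\le1$. Taking a small constant multiple of the exact correction therefore shows that
$$
\max_\Delta\ \langle g,\Delta\rangle-C'\mathcal N(\Delta)
$$
is at least a constant fraction of the current optimality gap.

The $\sigma$-part of this maximization separates into one-dimensional problems. The $v$-part has the form $\max_v\langle g_v,v\rangle-\tilde\Psi(Gv)$ with new laws. Suppose its value lies in $[\mu/2,\mu]$. The maximizer satisfies $\langle g_v,v\rangle\ge2\tilde\Psi(Gv)$, and hence $\tilde\Psi(Gv)\le\mu$. So the oracle for the laws $\tilde\Psi/\mu$ returns $v$ with
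$$
\tilde\Psi(Gv)\le\mu,\qquad \langle g_v,v\rangle\ge\mu/(2\beta).
$$
By (3), the vector $v/(4\beta)$ has value at least $\mu/(16\beta^2)$.

We try $O(\log n)$ powers of two for $\mu$ and keep the best step. Until the gap is negligible, this multiplies it by at most $1-\Omega(\beta^{-2})$. Thus $O(\beta^2\log n)$ steps suffice. ∎

**Theorem 1.** *The method makes $O\big((R+K^3/\zeta)\zeta^{-1}\beta^2\log^2n\big)$ oracle calls. Its output satisfies, for all $v$ and $\sigma$,*
$$
\mathcal L(\bar\sigma,v)-\mathcal L(\sigma,\bar v)\le\zeta\big[1+J(\bar\sigma)+\Psi(Gv)+\Phi(\sigma)\big].\tag{7}
$$
*Negligible errors in $f$, in $J'$ and in the two equations are allowed.*

**Proof.** First suppose there are no errors. For $x=(v,\sigma)$, the three-point identity gives
$$
\begin{aligned}
\langle\mathcal G(y_t),y_t-x\rangle={}&\lambda\big[D(x,x_t)-D(x,x_{t+1})\big]-\lambda D_t\\
&+\langle\mathcal G(y_t)-\mathcal G(x_t),\,y_t-x_{t+1}\rangle,
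\end{aligned}
$$
where $D_t=D(x_{t+1},y_t)+D(y_t,x_t)$. We estimate the last inner product using (6), with base point $y_t$ for both distances.

Its bilinear terms are bounded by $R$ times a sum of products $|\Delta z_e||\Delta\sigma_e|$, with one factor from each of the two increments. Young's inequality for the conjugate pair $\psi^{[b]},\varphi^{[b]}$ bounds them by $O(RD_t)$.

For the remaining terms, (5) and convexity give $|J_e'(\sigma_e)|\lesssim K\varphi_e'(|\sigma_e|)$. Let $s=|(\sigma_t)_e|$, and let $s'$ be the larger of the norms of the two stress increments at $e$. For any $\alpha\ge1$, the term of index $e$ is
$$
\lesssim\frac{K(s+s')s'}{b(s+s')}\lesssim K\alpha\,\frac{s'^2}{b(s+s')}+\frac K\alpha\,\varphi(s).
$$
Take $\alpha$ to be a large multiple of $K^2/\zeta$. These terms then sum to at most $O(K^3/\zeta)D_t+\zeta J(\sigma_t)$.

By convexity, $\langle\mathcal G(y_t),y_t-x\rangle\ge\mathcal L(\sigma_t,v)-\mathcal L(\sigma,v_t)$. The choice of $\lambda$ now gives, for every $T'\le T$,
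$$
\sum_{t<T'}\big[\mathcal L(\sigma_t,v)-\mathcal L(\sigma,v_t)-\zeta J(\sigma_t)\big]+\lambda D(x,x_{T'})\le\lambda\mathcal P(x).\tag{8}
$$
Take $T'=T$, divide by $T$ and use the convexity of $(1-\zeta)J$. This proves (7), without the term $1$.

Errors add inner products of negligible vectors with $y_t-x_{t+1}$ and $x_{t+1}-x$. At $x=(0,\sigma^f)$ each summand in (8) is at least $-J(\sigma^f)$. Induction on $T'$ therefore shows that the iterates stay polynomially bounded. Since $|x|\le n^{O(1)}(1+\mathcal P(x))$, the right side of (7) absorbs the errors. ∎

The other work consists of products with $B$, $G$ and their transposes, and of computations on single indices $e$.

## 4 Solution to the Subproblem

In this part we construct the oracle. We first record what we need about scalar problems.

Let $\Gamma$ be a multigraph with $M\le n^{O(1)}$ edges, each carrying a law. Let $\mathcal T$ be a set of *terminals* meeting every component. For a real function $v$ on the vertices, define the seminorm $\|v\|$ as in Section 2, using the differences along edges. For terminal values $x$ and flows $\sigma$, denote
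$$
\|x\|_\Gamma=\min\{\|v\|:v|_{\mathcal T}=x\},\qquad \|\sigma\|_\Phi=\inf\{\lambda>0:\Phi(\sigma/\lambda)\le1\}.
$$
The norm $\|\cdot\|_\Phi$ is within a factor two of the dual of the corresponding norm for $\Psi$.

**Lemma 3.** *For every $\delta>0$, each of the following takes $O(Mn^\delta)$ operations.*

1. *Given $f$, find a flow $\sigma^0$ with divergence $f$ outside $\mathcal T$, and a function $v^0$ vanishing on $\mathcal T$, with $\|v^0\|\le1$ and $\|\sigma^0\|_\Phi\lesssim\langle f,v^0\rangle$.*
2. *Extend $x$ to a function $v$ with $\|v\|\lesssim\|x\|_\Gamma$, up to a negligible multiple of $|x|$.*
3. *Find a graph $\Gamma'$ containing $\mathcal T$, with $O(|\mathcal T|n^\delta)$ edges carrying laws, such that $n^{-\delta}\|x\|_\Gamma\lesssim\|x\|_{\Gamma'}\lesssim n^\delta\|x\|_\Gamma$ for all $x$. Every component of $\Gamma'$ contains a terminal.*

The proof is in *Appendix: Scalar Networks*. By the equivalence in item 3, two terminals are connected in $\Gamma'$ exactly when they are connected in $\Gamma$.

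A *network of scale $h$* is a connected multigraph with a ground vertex $0$. Every other vertex $i$ has a position $x_i\in\mathbb R^d$, and adjacent positions differ by at most $h$ in each coordinate. The unknowns are rigid motions $v_i$, with $v_0=0$. For an edge $e=ij$ with $i\ne0$, the network operator is
$$
B_ev=\big((v_i-v_j)(x_i),\ h\nabla(v_i-v_j)\big).
$$
The size, scale and positions are polynomially bounded. Summing along paths to the ground shows that the singular values of $B$ are polynomially bounded too.

The next proof is a form of recursive preconditioning, as in [24].

**Theorem 2.** *For every $\delta>0$, a network with $M$ edges has a $32$-oracle that takes $O(Mn^\delta)$ operations.*

**Proof.** Fix $R=\lceil n^{\delta/2}\rceil$. We prove the following by induction on $j\ge1$. If the positions lie in a cube of side $R^jh$, then for every $\delta'>0$ there is a $32$-oracle of cost $O(MRn^{\delta'})$. A bounded value of $j$ then gives the theorem. Below, $\delta''$ is a sufficiently small multiple of $\delta'$.

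*Stiffening.* For $j=1$, use one box of side $Rh$ containing all positions. For $j>1$, consider the grids of side $Rh$ shifted by $(lh,\dots,lh)$, $0\le l<R$. Each edge joins different boxes for at most $d$ shifts. Choose a shift that cuts at most $dM/R$ edges. Edges to the ground count as uncut.

Move every vertex to the centre of its box. The result is a network of scale $Rh$, lying in a cube of side $R^{j-1}(Rh)$. Its operator $\tilde B$ satisfies
$$
|B_ev|\lesssim|\tilde B_ev|\lesssim R|B_ev|.\tag{9}
$$

*An oracle for $\tilde B$.* In a box with centre $z$, describe a rigid motion by the $k$ coordinates of $(v(z),Rh\nabla v)$. Let $\Gamma$ be the graph of uncut edges, with a separate copy of the ground for each occupied box. Its terminals are these copies and the ends of the cut edges. Up to constants, the norm for $\tilde B$ is the sum of the seminorm on the cut edges and $k$ scalar seminorms on $\Gamma$, one for each coordinate.

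By homogeneity, suppose for the analysis that $\|f\|_*=1$. Apply Lemma 3(1) to each coordinate, and let $f^0$ be the divergence of the resulting flows. Then $f'=f-f^0$ is supported on the terminals. We also obtain $v^0$ with $\|v^0\|\le1$ and $\langle f,v^0\rangle\gtrsim\|f^0\|_*$. If no edge is cut, then $f'=0$ and $v^0$ suffices.

Otherwise, apply Lemma 3(3) to the boxes that meet cut edges. Place each new vertex at the centre of the box of its component. Add back the cut edges and identify the ground copies. This gives a network of scale $Rh$ with $O(Mn^{\delta''}/R)$ edges. By induction, its oracle costs $O(Mn^{2\delta''})$.

Call that oracle on $f'$, extend the terminal values by Lemma 3(2), and normalize. We get $v^1$ with
$$
\|v^1\|\le1,\qquad\langle f',v^1\rangle\ge\|f'\|_*/\beta,\qquad 1\le\beta\lesssim n^{2\delta''}.
$$
If $\|f^0\|_*\le1/(4\beta)$, then $\langle f,v^1\rangle\ge1/(2\beta)$. If not, then $\langle f,v^0\rangle\gtrsim1/\beta$. The better of $v^0$ and $v^1$ thus gives an $O(\beta)$-oracle for $\tilde B$, of cost $O(Mn^{2\delta''})$.

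*An oracle for $B$.* By (9), a multiple $G$ of $\tilde B$ satisfies $|G_ev|\le|B_ev|\lesssim R|G_ev|$. Apply Theorem 1 with $J=\Phi$ and $\zeta=1/4$. Norms now refer to $B$.

Suppose $4\le\|f\|_*\le8$, and let $v^*$ be a unit vector attaining $\|f\|_*$. Put $v=v^*/2$ in (7), use $\langle\bar\sigma,Bv^*\rangle\le\Phi(\bar\sigma)+1$, and minimize over $\sigma$. We obtain
$$
\langle f,\bar v\rangle\ge1+2\Psi(B\bar v/2)\ge\|\bar v\|/2 .
$$
Hence $\langle f,\bar v\rangle/\|\bar v\|\ge\|f\|_*/16$. We try $O(\log n)$ scalings of $f$, evaluate norms by bisection, and keep the best normalized vector. This is a $32$-oracle of cost $MRn^{O(\delta'')}$. ∎

We now return to the mesh. Its description by bonded rigid bodies is related to the rigidity graph of [9].

**Lemma 4.** *Let $\delta>0$.*

1. *Let the elements carry laws with $\psi_i\asymp\psi_j$ for neighbours. Let $J_i$ satisfy (5), and let $f$ be polynomially bounded with $L'$ columns. With $O(mn^\delta(KL'/\zeta)^C)$ operations and evaluations of the $J_i'$, one finds $\bar\sigma$ such that*
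$$
J(\bar\sigma)+\langle f-B^\top\bar\sigma,U\rangle\le J(\sigma)+\zeta\big[1+J(\bar\sigma)+\Psi(BU)+\Phi(\sigma)\big]\tag{10}
$$
*for all $U$ and all $\sigma$ with $B^\top\sigma=f$.*
2. *Let $\epsilon w_iI\preceq E_i\preceq2w_iI$, where the $w_i$ are polynomially bounded and $w_i\asymp w_j$ for neighbours. Then a system with matrix $A(E)$ can be solved with negligible relative error in $O(mn^\delta/\epsilon)$ operations.*

**Proof.** Form a network of scale $2$ whose vertices are the elements, the free nodes and the ground. Place each element at one of its nodes. Join bonded elements, and join clamped elements to the ground. Join each free node $x$ to one element $i(x)$ containing it.

A network vector $v$ defines a displacement by $(\Pi v)(x)=v_x(x)$. Let $G_iv$ list the values of the network operator on the edges touching element $i$ or its neighbours.

For a free node $x$ of element $i$, (A2) provides a path of bounded length from $x$ to $i$ within this list. For a fixed node it provides such a path from the ground. Comparing $\Pi v$ with $v_i$ in (A1) gives
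$$
|B_i\Pi v|\lesssim|G_iv|.
$$

Conversely, given $u$, let $v_i$ be its best rigid fit on element $i$. Let $v_x$ be $v_{i(x)}$ plus the translation that makes $v_x(x)=u(x)$. Then $\Pi v=u$. A rigid motion is controlled by its values on a firm set. Thus $|G_iv|\lesssim\sum_j|B_ju|$, where $j$ runs over the elements within two neighbour steps of $i$. For laws that are comparable between neighbours, this gives $\Psi(Gv)\lesssim\Psi(Bu)$.

For arbitrary laws, make one copy of each edge listed in $G_i$ and give it the law of $i$. Theorem 2 then provides an $O(1)$-oracle for $G$. With $L'$ columns, call it on each column and keep the best one. This is an $O(L')$-oracle. Item 1 now follows from Theorem 1 for the operator $B\Pi$, the load $\Pi^\top f$, and $R=O(1)$.

For item 2, use the laws $(w_i,w_i,1)$. For a residual $g$, the oracle and $\Pi$ give $u\ne0$ with
$$
\langle g,u\rangle^2\gtrsim\epsilon\,\langle A(E)^{-1}g,g\rangle\,\langle A(E)u,u\rangle .
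$$
Exact line search along $u$ multiplies the squared energy error by at most $1-\Omega(\epsilon)$. ∎

## 5 Random Combinations of the Loads

Let $F$ be a matrix with $N$ rows, available only through products with vectors, computed with negligible error. Let $\nu>0$, and let $F$ and $\nu$ be polynomially bounded. In this part we minimize
$$
\mathcal F(E)=\tfrac12\langle A(E)^{-1}F,F\rangle+\nu\operatorname{tr}E .
$$
We use random combinations of the columns of $F$, as in [27], inside a scheme with shrinking radii, as in [12]. Denote $\|X\|_1=\sum_i|X_i|$.

For $E\in Q^2$, define its *envelope* by
$$
w_i(E)=\max_j\ \kappa_0^{-\operatorname{dist}(i,j)}\operatorname{tr}E_j .
$$
Distance is counted in neighbour steps. The constant $\kappa_0$ exceeds both the ratios $c_i/c_j$ for neighbours and twice the number of neighbours of any element. One shortest path computation gives $w$, and
$$
\operatorname{tr}E_i\le w_i\le2c_i,\qquad \sum_iw_i\le2\operatorname{tr}E,\qquad w_i\asymp w_j\ \text{ for neighbours}.\tag{11}
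$$

Fix a polynomially bounded $\eta\le1/(2k)$. Put $q=1+1/\ln n$ and $\kappa=C_1(\max_ic_i/r)^{1/p}$, with $C_1$ a large constant. One *stage* works as follows.

> **Input:** $\hat E\in Q^\theta$ and a radius $\varrho$, with $\theta'=\theta+2k\eta\le2$ and $\eta r\le\varrho\le2/\nu$.
>
> 1. Set $w=w(\hat E)$, $\check E_i=\hat E_i+\eta w_iI$, and $\mathcal X=\prod_i\mathcal X_i=\{X\in Q^{\theta'}:X_i\succeq\eta w_iI\}$.
> 2. Define
> $$g_i(X)=\nu\operatorname{tr}X+\eta\big(|X-\check E_i|/\varrho\big)^q,$$
> $$J_i(\sigma)=\min_{X\in\mathcal X_i}\big\{\tfrac12\langle X^{-1}\sigma,\sigma\rangle+g_i(X)\big\}-\min_{\mathcal X_i}g_i .$$
> 3. Draw $Z$ with $L'$ columns and independent $N(0,1/L')$ entries. Apply Lemma 4(1) to $f=FZ$, with the laws $(w_i,c_i,\kappa/\sqrt\varrho)$.
>
> **Output:** the minimizers $X_i^+$ in the definition of $J_i(\bar\sigma_i)$.

Each $J_i$ is convex, being a partial minimum of a jointly convex function. Its gradient is $X^{-1}\sigma$ at the minimizing $X$. That minimization is strongly convex and has fixed dimension, so the ellipsoid method solves it with negligible error in $O(\log n)$ steps.

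We shall use two facts. First, $X_i'=(\theta'c_i/k)I$ belongs to $\mathcal X_i$. Second, $t^{q-1}\asymp1$ for polynomially bounded $t$, so $|\nabla g_i|\lesssim1/\varrho$ on $\mathcal X_i$.

**Lemma 5.** *Condition (5) holds with $K\asymp\kappa/\eta$.*

**Proof.** Drop the index $i$. Put $s=|\sigma|$, $y_0=\min\{c,s\sqrt\varrho\}$ and $y=w+y_0$. For $0\le x\le1$ we have $x\le x^\vartheta\le w/c+(c/w)^{1/p}x$. Hence (4) gives $y/\kappa\lesssim b(s)\lesssim y$. It remains to show that
$$
\eta s^2/y\lesssim J(\sigma)\lesssim s^2/(\eta y).
$$

Let $X^0$ minimize $g$. If $y_0\le w$, the choice $X=X^0\succeq\eta wI$ proves the upper bound. Otherwise choose $X=X^0+(y_0/c)(X'-X^0)\succeq(y_0/k)I$. This gives
$$
J(\sigma)\lesssim s^2/y_0+y_0/\varrho\lesssim s^2/y .
$$

For the lower bound, take any $X\in\mathcal X$. If $\operatorname{tr}X\le4y$, then $\langle X^{-1}\sigma,\sigma\rangle\ge s^2/(4y)$. Otherwise $y<c$, and so $y\ge s\sqrt\varrho$. Since $\operatorname{tr}\check E\le2w$, we also have $\operatorname{tr}(X-\check E)\ge2y$. Therefore
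$$
g(X)-\min g\ge g(X)-g(\check E)\gtrsim\eta y/\varrho\ge\eta s^2/y.\qquad∎
$$

Choose $\zeta$ to be a small constant multiple of $\eta^2/(K\log n)$, and $L'$ a large constant multiple of $\zeta^{-2}\log n$.

**Lemma 6.** *Suppose some $E^\circ\in Q^\theta$ has $\mathcal F(E^\circ)\le2$ and $\|E^\circ-\hat E\|_1\le\varrho$. Then some $X^*\in Q^{\theta'}$ has*
$$
\mathcal F(X^*)\le\mathcal F(E^\circ)+O(\eta),\qquad\|X^*-X^+\|_1\le\varrho/2 .
$$

**Proof.** Put $g(X)=\sum_ig_i(X_i)$ and $g_0=\min_{\mathcal X}g$. Let $X^*$ minimize
$$
\tfrac12\langle A(X)^{-1}F,F\rangle+g(X)
$$
over $\mathcal X$. This point does not depend on $Z$. The design $(E_i^\circ+\eta w_iI)$ lies in $\mathcal X$, and $\nu\sum_iw_i\lesssim1$ by (11). So the minimum is at most $\mathcal F(E^\circ)+O(\eta)$. This proves the first claim.

Denote $U^*=A(X^*)^{-1}F$ and $S_i=(B_iU^*)(B_iU^*)^\top$. Then $\langle X^*,S\rangle+g(X^*)\lesssim1$. The optimality condition is
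$$
\tfrac12\langle S_i,X-X_i^*\rangle\le\langle\nabla g_i(X_i^*),X-X_i^*\rangle\qquad(X\in\mathcal X_i).\tag{12}
$$
Taking $X=X_i'$ shows that, for every $i$,
$$
\operatorname{tr}S_i\lesssim1/\varrho\qquad\text{or}\qquad c_i\operatorname{tr}S_i\lesssim\langle X_i^*,S_i\rangle.\tag{13}
$$

Now put $U=U^*Z$, $\xi_i=B_iU$, $\sigma_i=X_i^*\xi_i$ and $\tilde S_i=\xi_i\xi_i^\top$. Then $B^\top\sigma=f$ and $\langle f,U\rangle=\langle X^*,\tilde S\rangle$. Apply Gaussian concentration to the $O(m)$ row spaces belonging to the Gauss points, each of dimension at most $k$. It gives
$$
(1-\zeta)S_i\preceq\tilde S_i\preceq(1+\zeta)S_i\quad\text{for all }i.\tag{14}
$$

We next bound the error terms in (10). In the first case of (13), the choice of $\kappa$ gives $a_i(|\xi_i|)\le2w_i$. In the second case we use $a_i\le3c_i$. Since $X_i^*\succeq\eta w_iI$, in both cases
$$
\psi_i(|\xi_i|)\lesssim\langle X_i^*,S_i\rangle/\eta .
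$$
Thus $\Psi(\xi)\lesssim K$. Also
$$
J(\sigma)\le\tfrac12\langle X^*,\tilde S\rangle+g(X^*)-g_0\lesssim1,
$$
so $\Phi(\sigma)\lesssim K$. Inequality (10) with zero displacement now gives $J(\bar\sigma)\lesssim1$, and hence $g(X^+)\lesssim1$.

Completing the square gives
$$
J(\bar\sigma)-\langle\bar\sigma,\xi\rangle\ge g(X^+)-g_0-\tfrac12\langle X^+,\tilde S\rangle .
$$
Inequality (10) with the displacement $U$ therefore yields
$$
g(X^+)-g(X^*)-\tfrac12\langle\tilde S,X^+-X^*\rangle\lesssim\zeta K .
$$
By (12) and convexity, $\frac12\langle S,X^+-X^*\rangle\le g(X^+)$, so $\langle S,X^+\rangle\lesssim1$. By (14), we may thus replace $\tilde S$ by $S$ at a cost of $O(\zeta)$. Using (12) once more, we get
$$
g(X^+)-g(X^*)-\langle\nabla g(X^*),X^+-X^*\rangle\lesssim\zeta K.\tag{15}
$$

Finally, denote
$$
\Delta_i=|X_i^+-X_i^*|/\varrho,\qquad y_i=1/m+\big(|X_i^+-\check E_i|+|X_i^*-\check E_i|\big)/\varrho .
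$$
The Hessian of $|Y|^q$ is at least $(q-1)|Y|^{q-2}I$. So the left side of (15) is at least $\frac12\eta(q-1)\sum_iy_i^{q-2}\Delta_i^2$. Moreover $\sum_iy_i^{2-q}\le e^2\sum_iy_i^q\lesssim1/\eta$. The Cauchy–Schwarz inequality gives
$$
\Big(\sum_i\Delta_i\Big)^2\lesssim\zeta K\eta^{-2}\log n .
$$
By the choice of $\zeta$, we have $\sum_i\Delta_i\le1/4$. This leaves room for the negligible error in computing $X^+$. ∎

**Theorem 3.** *Suppose $\min_Q\mathcal F\le1$. For every $\delta>0$ one can find $E\in Q^{1+\epsilon}$ with $\mathcal F(E)\le1+\epsilon$, using $O(n^\delta\epsilon^{-C})$ products with $F$ and $O(mn^\delta\epsilon^{-C})$ other operations.*

**Proof.** Start from the cheapest design $\hat E_i=\max\{r,\rho_i/k\}I$, with $\theta=1$ and $\varrho=2/\nu$. A minimizer of $\mathcal F$ on $Q$ can serve as $E^\circ$. After each stage replace $(\hat E,\theta,\varrho)$ by $(X^+,\theta',\varrho/2)$. Stop when $\varrho\le\eta r$.

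There are $O(\log n)$ stages. Take $\eta$ to be a small constant multiple of $\epsilon/\log n$. By Lemma 6, at the end $\theta\le1+\epsilon$, and $\|\hat E-E^\circ\|_1\le\eta r$ for some $E^\circ\in Q^\theta$ with $\mathcal F(E^\circ)\le1+\epsilon/2$. Since $E_i^\circ\succeq rI$,
$$
(1-\eta)E_i^\circ\preceq\hat E_i\preceq(1+\eta)E_i^\circ .
$$
Hence $\mathcal F(\hat E)\le1+\epsilon$.

The numbers $K$, $L'$ and $1/\zeta$ are bounded by absolute powers of $\kappa\epsilon^{-1}\log n$, up to constant factors. By (A3), $\kappa\lesssim n^{O(1/p)}$. Choosing $p$ large enough and applying Lemma 4 gives the operation count. ∎

## 6 The Algorithm and Its Complexity

In this part we reduce (1) to the weighted problem by matrix multiplicative weights [2]. Scale the loads so that $\gamma=1$, and discard zero loads and zero columns of $H$. We may assume that $\epsilon$ is below a small constant. For a budget $V$, denote
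$$
\mathcal M(E)=\operatorname{diag}\Big(\frac{\operatorname{tr}E}{V},\ \langle A(E)^{-1}f_1,f_1\rangle,\ \dots,\ \langle A(E)^{-1}f_L,f_L\rangle,\ H^\top A(E)^{-1}H\Big),
$$
and put $\Theta(E)=\lambda_{\max}(\mathcal M(E))$. Then $\mathrm{OPT}\le V$ if and only if $\min_Q\Theta\le1$. The map $\mathcal M$ is convex in the semidefinite order. One *phase* works as follows.

> **Input:** $\tau\ge1$ and $E^0\in Q$. Set $\alpha=\epsilon^2/(C_2\tau)$ and $T=\lceil C_2\epsilon^{-3}\ln n\rceil$, with $C_2$ a large constant.
>
> **Iteration** $t=1,\dots,T$:
> 1. Let $W_t=\exp(\alpha\sum_{l<t}\mathcal M_l)$. Let $\tilde W_t$ be $W_t$ divided by an estimate of its trace with relative error at most $\epsilon$.
> 2. Obtain $\hat E$ by applying Theorem 3 to
> $$\mathcal F(E)=\frac{\langle\tilde W_t,\mathcal M(E)\rangle+\epsilon\operatorname{tr}E/V}{(1+3\epsilon)\tau}.$$
> 3. Set $w=w(\hat E)+w(E^0)$ and $E_i^t=\hat E_i+\epsilon w_iI$.
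> 4. Let $\mathcal M_t$ be $\mathcal M(E^t)$, with the $L$ compliances replaced by estimates with relative error at most $\epsilon$.
>
> **Output:** Let $\bar E$ be the average of $E^1,\dots,E^T$. Where $\operatorname{tr}\bar E_i>c_i$, replace $\bar E_i$ by $rI+\lambda_i(\bar E_i-rI)$, with $\lambda_i$ chosen to make the trace $c_i$.

The matrix $\tilde W_t$ has the same block structure as $\mathcal M$. So the function in Step 2 has the form required in Section 5, with $F$ a multiple of $[0,f_1,\dots,f_L,H]\tilde W_t^{1/2}$. Neither $F$ nor the last block of $\mathcal M_t$ or $W_t$ is ever formed.

### 6.1 Iteration Bounds

**Lemma 7.** *If $\min_Q\Theta\le\tau$ and $\Theta(E^0)\le2\tau$, then the output $E$ lies in $Q$ and satisfies $\Theta(E)\le(1+O(\epsilon))\Theta(\bar E)\le(1+O(\epsilon))\tau$.*

**Proof.** Since $\operatorname{tr}\tilde W_t\le1+2\epsilon$, the hypothesis of Theorem 3 holds. Hence
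$$
\langle\tilde W_t,\mathcal M(\hat E)\rangle+\epsilon\operatorname{tr}\hat E/V\le(1+O(\epsilon))\tau .
$$
By (11), we have $E^t\in Q^{1+O(\epsilon)}$, $E_i^t\succeq\hat E_i$, $E_i^t\succeq\epsilon E_i^0$, and
$$
\operatorname{tr}E^t\le(1+2k\epsilon)\operatorname{tr}\hat E+2k\epsilon\operatorname{tr}E^0 .
$$
It follows that
$$
0\preceq\mathcal M_t\preceq(C_2\tau/\epsilon)I,\qquad \langle W_t,\mathcal M_t\rangle\le(1+O(\epsilon))\tau\operatorname{tr}W_t .
$$
The first bound gives $e^{\alpha\mathcal M_t}\preceq I+(1+\epsilon)\alpha\mathcal M_t$. By the Golden–Thompson inequality,
$$
\operatorname{tr}W_{t+1}\le e^{(1+O(\epsilon))\alpha\tau}\operatorname{tr}W_t .
$$
Since $\operatorname{tr}W_1\le n$, we obtain
$$
\lambda_{\max}\Big(\frac1T\sum_t\mathcal M_t\Big)\le(1+O(\epsilon))\tau+\frac{\ln n}{\alpha T}\le(1+O(\epsilon))\tau .
$$
Convexity of $\mathcal M$ proves the bound on $\Theta(\bar E)$.

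The last step removes from $\bar E_i$ a positive semidefinite matrix of trace $O(\epsilon c_i)$. If $c_i\ge2kr$, then $1-\lambda_i=O(\epsilon)$. Otherwise the removed matrix is at most $O(\epsilon r)I$. In both cases $(1-O(\epsilon))\bar E_i\preceq E_i\preceq\bar E_i$, and $E\in Q$. ∎

The last paragraph of the proof does not use the hypotheses of the lemma.

### 6.2 Computational Cost of Each Iteration

**Lemma 8.** *Under the hypotheses of Lemma 7, a phase takes $O(n^{1+\delta}\epsilon^{-C})$ operations. For any completed phase, $\Theta(\bar E)$ can be estimated with relative error $\epsilon$ at the same cost.*

**Proof.** Each $E^t$ satisfies the hypothesis of Lemma 4(2), and so does $\bar E$. Thus we can solve systems with their stiffness matrices.

The compliances are estimated by the device of Spielman and Srivastava [23]. We have
$$
\langle A(E)^{-1}f_j,f_j\rangle=|E^{1/2}BA(E)^{-1}f_j|^2 .
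$$
Compute $A(E)^{-1}B^\top E^{1/2}z$ for $O(\epsilon^{-2}\log n)$ standard Gaussian vectors $z$. The mean of the squared inner products of these vectors with $f_j$ estimates the compliance of $f_j$, simultaneously for all $j$. The inner products cost $O(n)$ for each $z$.

A product with $\mathcal M_l$ takes one linear solve and $O(n)$ further operations. The exponent in $W_t$ is positive semidefinite, with norm at most $\epsilon T$. A Taylor polynomial of degree $O(\epsilon^{-2}\log n)$ therefore applies $W_t^{1/2}$, with error negligible relative to its norm. This provides the products with $F$.

Averaging $|W_t^{1/2}z|^2$ over $O(\epsilon^{-2}\log n)$ Gaussian vectors estimates the trace. Theorem 3 bounds the rest of the work in a phase. Finally, $O(\epsilon^{-1}\log n)$ steps of the power method from a Gaussian start estimate $\lambda_{\max}(H^\top A(\bar E)^{-1}H)$. ∎

**Theorem 4.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3), and let $\delta>0$. For every $\epsilon\in(0,1)$, a randomized algorithm using $O(n^{1+\delta}\epsilon^{-C})$ operations does one of the following, with probability at least $1-1/n$. It correctly reports that (1) is infeasible, or it returns $E\in Q$ satisfying (2).*

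**Proof.** Let $V$ run over the powers of $1+\epsilon$ between $mkr$ and $(1+\epsilon)\sum_ic_i$. There are $O(\epsilon^{-1}\log n)$ of them.

For each $V$, start from the cheapest design in $Q$, with $\tau=n^{O(1)}$ an upper bound for its value of $\Theta$. Run phases, passing each output to the next and replacing $\tau$ by $\max\{1,2\tau/3\}$. Stop after the phase with $\tau=1$. This takes $O(\log n)$ phases. Abandon this budget if a phase exceeds the operation count of Lemma 8.

Accept the budget if the estimate of the final $\Theta(\bar E)$ is at most $1+C_3\epsilon$, for a large constant $C_3$. Every accepted output lies in $Q$ and has $\Theta\le1+O(\epsilon)$. By Lemma 7, every budget $V\ge\mathrm{OPT}$ is accepted.

Return the output for the smallest accepted budget, and report infeasibility if there is none. If (1) is feasible, that budget is at most $(1+\epsilon)\mathrm{OPT}$. Dividing $\epsilon$ by a constant gives (2). The operation count follows from Lemma 8. ∎

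## Appendix: The Prox-Function

**Proof of Lemma 1.** Fix a smooth $\chi\ge0$ with $\chi(x)=x$ on $[0,1]$ and $\chi(x)=0$ for $x\ge4$. Denote $s=|\sigma|$ and $\tau=\varphi(s)/s$. For a large constant $C_4$, define
$$
P(z,\sigma)=C_4\psi(|z|)+C_4\varphi(s)+\varphi(s)\,\chi(|z|^2/\tau^2),
$$
where the last term is zero at $\sigma=0$. The bound on $P$ is immediate.

Write $a=a(|z|)$ and $b=b(s)$. By (3), the Hessians of $\psi(|z|)$ and $\varphi(|\sigma|)$ are $\asymp aI$ and $\asymp I/b$. Also $\tau\asymp s/b$, and so $a(\tau)\asymp b$.

The last term of $P$ is supported in $|z|\le2\tau$. Up to second order, each derivative in $z$ costs a factor $O(1/\tau)$, and each derivative in $\sigma$ costs $O(1/s)$. Its Hessian blocks in $(z,z)$, $(z,\sigma)$ and $(\sigma,\sigma)$ therefore have norms $O(b)$, $O(1)$ and $O(1/b)$.

If $|z|\le\tau$, the first block equals $2\varphi(s)\tau^{-2}I\asymp bI$. This block and the Hessian of $C_4\varphi$ absorb the other two. If $|z|\ge\tau$, then $a\gtrsim b$, and the first two terms of $P$ absorb all three blocks. Thus, for $z,\sigma\ne0$,
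$$
\nabla^2P\asymp\operatorname{diag}\big((a+b)I,\ I/b\big).
$$
The gradient extends continuously to $z=0$ and $\sigma=0$, so $P$ is convex and $C^1$. By continuity it suffices to prove (6) when neither $z$ nor $\sigma$ vanishes identically on the segment.

For vectors $x,\Delta$ and $0\le t\le1$, put $t_0=\min\{1,|x|/|\Delta|\}$. Then
$$
\tfrac12|t-t_0|(|x|+|\Delta|)\le|x+t\Delta|\le|x|+|\Delta| .
$$
The functions $a$ and $b$ are nondecreasing, with growth exponents at most $p$ and $\vartheta$, and $|t-t_0|^{-\vartheta}$ is integrable. Integrating the Hessian along the segment shows that both Bregman distances are
$$
\asymp\big[a(|z|+|\Delta z|)+b(s+|\Delta\sigma|)\big]|\Delta z|^2+\frac{|\Delta\sigma|^2}{b(s+|\Delta\sigma|)} .
$$
By (3) and (4), the last term is $\asymp\varphi^{[b(s)]}(|\Delta\sigma|)$. The first is
$$
\asymp\psi^{[a(|z|)+b(s)]}(|\Delta z|)+b(|\Delta\sigma|)|\Delta z|^2 .
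$$
The extra product is at most $b(s)|\Delta z|^2$ if $|\Delta\sigma|\le s$. Otherwise it is $\lesssim\psi(|\Delta z|)+\varphi(|\Delta\sigma|)$, because $a(t)x^2\le a(x)x^2+a(t)t^2$. In that case $\varphi(|\Delta\sigma|)\asymp\varphi^{[b(s)]}(|\Delta\sigma|)$. This proves (6). ∎

## Appendix: Scalar Networks

We use three published tools for graphs with $M$ edges and polynomially bounded data. Graphs with fewer than $n^\delta$ edges are padded to that size. The *congestion* of a flow is the largest ratio of flow to capacity. Its *cost* is the sum over the edges of flow times length.

- **(F1)** A minimum-cost flow for integer data can be computed in $M^{1+o(1)}$ operations [7]. Optimal dual potentials are distances in the residual graph, and can be computed in nearly linear time [6].
- **(F2)** For every $\delta>0$ there is a constant $t$ with the following property [11, Section 6]. From an undirected graph with capacities and lengths, one can compute in $O(Mn^\delta)$ operations an *emulator* on the same vertices, with $O(Mn^\delta)$ edges. Every multicommodity flow of congestion one can be rerouted in the emulator on paths of at most $t$ edges, with congestion $O(n^\delta)$ and at most a constant times its cost. Conversely, the capacities of all emulator edges can be routed simultaneously in the graph with congestion one, each on paths no longer than that edge.
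- **(F3)** In nearly linear time, the vertices of an unweighted graph can be divided into parts inducing subgraphs of conductance $1/\log^{O(1)}n$, with at most half of the edges between parts [21]. In such a subgraph, the demands $\deg x\deg y/\sum_z\deg z$ can be routed simultaneously, with congestion and number of edges per path $\log^{O(1)}n$ [18].

We apply (F3) to a capacitated graph as follows. Merge parallel edges, group the capacities by powers of two, and repeat the decomposition on the leftover edges of each group. This partitions the edges into *expanders*, with each vertex in $O(\log^2n)$ of them.

**Proof of Lemma 3, items 1 and 2.** Normalize the nonzero data $f$ or $x$ to Euclidean norm one. Interpolate $\varphi_e$ linearly at $0$ and at the powers of two in a sufficiently wide polynomial range. Round the slopes up to powers of two, and set the function to $+\infty$ beyond the range. Within the range, the result satisfies
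$$
\varphi_e\le\tilde\varphi_e\le8\varphi_e+1/M .
$$
So it defines an equivalent norm on flows, and its conjugate $\tilde\psi_e$ defines an equivalent seminorm on potentials. Round $f$ and $x$ with negligible error. After scaling, (F1) applies to the problems below.

For item 1, merge the terminals. Find a power of two $\lambda$ such that the minimum $\tilde\Phi$-cost is at most one for the demand $\lambda f$, and exceeds one for $2\lambda f$. The first problem gives $\sigma^0$ with $\|\sigma^0\|_\Phi\le1/\lambda$. The optimal potentials $v$ of the second, with edge differences $\nabla v$, satisfy
$$
2\lambda\langle f,v\rangle\ge1+\tilde\Psi(\nabla v)\gtrsim\|v\|.
$$
Normalize $v$ to obtain $v^0$. Route the rounding error of $f$ to the terminals along a spanning forest.

For item 2, consider the minimum of $\tilde\Psi(\nabla v)$ subject to $v|_{\mathcal T}=\lambda x$. It is dual to a minimum-cost circulation problem, in which the terminals are joined to a new vertex by arcs of costs $\pm\lambda x$ and sufficiently large capacity. Take the largest power of two $\lambda$ in a wide polynomial range for which the minimum is at most one. Return $v/\lambda$, with the exact terminal values restored. Its seminorm is $O(1/\lambda)$, up to a negligible error. Either $\|x\|_\Gamma\gtrsim1/\lambda$, or $1/\lambda$ is negligible. ∎

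**Proof of Lemma 3, item 3.**

*Construction.* Replace each edge $e$ by $O(\log n)$ parallel undirected *arcs*. Their capacities $u$ are the powers of two used above, and their lengths are $\varphi_e(u)/u$. Compute the emulator (F2) of this graph.

For each power of two $h$ in the range of path lengths, let $\Gamma_0$ consist of the emulator edges of length at most $h$, and let $\mathcal T_0=\mathcal T$. For $j=0,\dots,t-1$ do the following.

1. Partition the edges of $\Gamma_j$ into expanders, and make a new vertex $z$ for each. For each vertex $x$ of that expander, make a *spoke* $xz$. Its capacity is the capacity $\deg_zx$ of the edges of the expander at $x$.
2. Form $\Gamma_{j+1}$ on the new vertices. For every two spokes $xz$ and $xz'$, it has an edge $zz'$ with the smaller of their capacities.
3. Keep the spokes with $x\in\mathcal T_j$, and let $\mathcal T_{j+1}$ be the set of their other ends.

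Let $\Gamma'$ consist of the spokes kept for all $h$ and $j$. A spoke of capacity $u$ receives the law $(w_0,u/h,h)$, where $w_0$ is a sufficiently small inverse power of $n$. By (3) and (4), its function $\varphi$ satisfies
$$
\varphi(s)\asymp\min\{s^2/w_0,\ uh\,\omega(s/u)\}.\tag{16}
$$
Each of the $t$ rounds increases sizes by a polylogarithmic factor. The bounds on size and work follow, after decreasing $\delta$.

By duality, it remains to compare the least norms $\|\cdot\|_\Phi$ of flows in $\Gamma$ and $\Gamma'$ that meet the same terminal demands.

*From $\Gamma$ to $\Gamma'$.* Take a flow with $\Phi\le1$. On each edge, put it on the smallest arc that can hold it. This gives congestion at most one and cost $O(1)$. Discard cycles, decompose the flow into paths between terminals, and reroute it by (F2). Assign the paths of length in $(h/2,h]$ to the construction for $h$.

Consider a walk $x_0\dots x_l$ in $\Gamma_j$ with $l\ge1$ and ends in $\mathcal T_j$. Let its edges lie in the expanders $z_1,\dots,z_l$. Replace it by the spoke $x_0z_1$, the walk $z_1\dots z_l$ in $\Gamma_{j+1}$ with consecutive repetitions removed, and the spoke $z_lx_l$.

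The middle walk has fewer edges, and its ends lie in $\mathcal T_{j+1}$. Congestion does not increase. Indeed, each use of a spoke $xz$, or of an edge $zz'$ made at $x$, comes from the use of an edge at $x$ in each expander involved.

After $t$ rounds, every path has become a walk of at most $2t$ kept spokes, and the congestion is $O(n^\delta)$. A spoke carrying $s$ thus has $\varphi(s)\lesssim n^\delta hs$ by (16). Summing over the paths gives $\Phi\lesssim n^\delta$.

*From $\Gamma'$ to $\Gamma$.* Attach to each original vertex $x$ the point mass $\mu_x$. Attach to each new vertex $z$ the average $\mu_z$ of the measures $\mu_x$, weighted by $\deg_zx$.

By (F3), the spokes of round $j$ can be routed in $\Gamma_j$, with $z$ replaced by this weighted distribution on its expander. An edge of $\Gamma_{j+1}$ is routed along its two spokes, with total congestion $O(\log^2n)$. Compose these routings with the one in (F2).

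For every kept spoke $e=xz$, with parameters $u_e$ and $h_e$, we obtain a unit flow $\pi_e$ on the arcs from $\mu_x$ to $\mu_z$. For some $\beta=\log^{O(t)}n$, its cost is at most $\beta h_e$. Moreover, on every arc of capacity $u$,
$$
\sum_eu_e|\pi_e|\le\beta u .
$$

Let $\sigma$ be a flow in $\Gamma'$ with $\Phi(\sigma)\le1$ and no divergence outside $\mathcal T$. The spokes where the first term in (16) is the minimum carry only $O(\sqrt{w_0})$. Hence
$$
\sum_eu_eh_e\,\omega(|\sigma_e|/u_e)\lesssim1 .
$$
The flow $\sum_e\sigma_e\pi_e$ meets the same terminal demands. Let $s$ be its absolute value on an arc of capacity $u$ and length $l$. By (3) and Jensen's inequality, the function $\varphi$ of the underlying edge satisfies
$$
\varphi(s)\le lu\,\omega(s/u)\le\beta l\sum_eu_e|\pi_e|\,\omega(|\sigma_e|/u_e).
$$
The sum over all arcs is $O(\beta^2)$. Merging the $O(\log n)$ arcs of each edge costs a further factor $O(\log^2n)$, by (3). The resulting flow in $\Gamma$ therefore has polylogarithmic norm. ∎
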